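# A short convergence proof for stochastic feasible direction methods with averaged gradient estimates

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Ruszczyński's 1980 theorem on stochastic feasible direction methods for a Lipschitz objective on a compact set. The original assumptions on the steps, the noise, the smoothing and the directions are retained. The values of the objective on the solution set, originally assumed countable, are only required to contain no interval. It is shown that, with probability one, the objective values converge and all accumulation points lie in the solution set.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in X}F(x), \tag{P}$$

where $X\subset R^n$ is compact and $F$ is Lipschitz continuous on an open set $\mathscr X\supset X$. In applications $X$ is given by smooth inequalities, while $F$ is a nonsmooth expectation which can only be sampled.

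Ruszczyński [9] introduced a general method for (P). It averages noisy gradients of smooth approximations $F_k$ of $F$ and passes the average to a direction-finding map. His main result [9, Theorem 2] states that, under the assumptions recalled in § 3, the values $F(x^k)$ converge with probability one and the iterates $x^k$ accumulate only in a solution set $X^*$.

There are two difficulties. The average has to follow a moving target, and $F$ need not decrease along the iterates. In [9] the first is settled by quoting a theorem of Ermoliev [6]. The second is settled by quoting the convergence criterion of Nurminski [8], whose conditions are then verified by estimates up to exit times from small balls. Neither quoted result is proved in [9].

Later work offers other tools. Differential inclusions [2], [3] are now the usual ones for nonmonotone methods, and they are applied to a method with averaging in [10]. They require interpolated trajectories, a functional limit theorem and a limiting dynamical system. Averaging errors can be studied through almost supermartingales. The extension of the Robbins–Siegmund theorem in [7] admits nonsummable perturbations, which occur here, but it assumes a pathwise bound on the increments, which we do not have.

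Our aim is to prove the whole theorem without any of these results. Two observations suffice.

* A regularized, *unsquared* averaging error is a Lipschitz function of the noise. Its random fluctuations therefore form a convergent series, with no need to bound the averages first. What remains is a linear scalar recursion.
* The numbers $F_k(x^k)$ cannot cross a level $c\notin F(X^*)$ upwards infinitely often. This is seen by inspecting the single step at which a crossing occurs.

Several ingredients are borrowed. The one-step bounds on the drift of the gradient and on the change of $F_k(x^k)$ come from [9], and our last step is a variant of its estimates (5.3)–(5.4). The reduction to a pathwise recursion perturbed by a convergent series goes back at least to Derman and Sacks [5]. Absorbing that series by adding its tail is a standard device, used for example in [10, Lemma 4.1], and so is our regularization of the norm. The use of a level outside $F(X^*)$, and the condition that $F(X^*)$ contain no interval, are known from [2] and [3, § 3.3]. Discrete arguments of this kind for continuous mean fields appear in [1], [4]. Our contribution is to combine these devices so that both quoted theorems, the exit times and all passages to continuous time disappear. We know of no shorter complete proof.

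In § 2 we list the four textbook facts that are used, and § 3 describes the algorithm. The averaging procedure is treated in § 4, and the theorem is proved in § 5.

We write $\|\cdot\|$ for the Euclidean norm, $U_\delta(x)$ for the closed ball of radius $\delta$ about $x$, and $\Pi_Z$ for the projection on a closed convex set $Z$. Conditional expectation with respect to $\mathscr F_k$ is denoted by $E_k$, and "wp 1" stands for "with probability one". The symbol $o(c_k)$ denotes $\theta_kc_k$ with $\theta_k\to0$, where $\theta_k$ may depend on the sample path.

## 2. Preliminaries

Let $\{\mathscr F_k\}$ be an increasing sequence of σ-fields.

PROPOSITION 1.

(a) *If $Z\subset R^n$ is nonempty, closed and convex, then $\|\Pi_Z(v)-\Pi_Z(w)\|\le\|v-w\|$.*

(b) *Let $\zeta=c+\zeta'$, where $c$ is $\mathscr F_k$-measurable and $E\|\zeta'\|^2<\infty$, so that $E_k\zeta=c+E_k\zeta'$. Then*
$$E_k\|\zeta-E_k\zeta\|^2=E_k\|\zeta\|^2-\|E_k\zeta\|^2\le E_k\|\zeta'\|^2 .$$

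(c) *If $s_k$ is $\mathscr F_{k+1}$-measurable, $E_ks_k=0$ and $\sum_k Es_k^2<\infty$, then $\sum_k s_k$ converges* wp 1.

(d) *If $\nabla G$ is $\lambda$-Lipschitz on the segment $[x,x+h]$, then $G(x+h)\le G(x)+\langle\nabla G(x),h\rangle+\frac12\lambda\|h\|^2$.*

Here (b) is the usual formula for the conditional variance, and (c) is the convergence theorem for martingales bounded in $L^2$ [11, § 12.1].

## 3. The general algorithm

We keep the model and the labels of [9]. Let $Z\subset R^n$ be closed and convex, possibly unbounded, and let $D_k$ be point-to-set maps from $X\times Z$ to $R^n$. Starting from $x^0\in X$ and $z^0\in Z$, the method generates

$$x^{k+1}=x^k+\tau_kd^k, \tag{3.1}$$
$$d^k\in D_k(x^k,z^k), \tag{3.2}$$
$$z^{k+1}=\Pi_Z\big(z^k+\rho_k(\xi^k-z^k)\big). \tag{3.3}$$

The σ-field $\mathscr F_k$ is generated by $(x^i,d^i,z^i)$, $i\le k$. The steps $\tau_k,\rho_k\ge0$ are $\mathscr F_k$-measurable, and

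$$x^k+\tau_kd^k\in X. \tag{3.4}$$

The gradient estimates satisfy

$$E_k\xi^k=\nabla F_k(x^k)+b^k, \tag{3.5}$$

with both terms on the right $\mathscr F_k$-measurable. The functions $F_k$ are continuously differentiable on $\mathscr X$, and for all $x,y\in\mathscr X$

$$|F_k(x)-F(x)|\le\alpha_k, \tag{3.6}$$
$$|F_k(x)-F_{k+1}(x)|\le\beta_k, \tag{3.7}$$
$$\|\nabla F_k(x)-\nabla F_k(y)\|\le\lambda_k\|x-y\|, \tag{3.8}$$
$$\|\nabla F_k(x)-\nabla F_{k+1}(x)\|\le\mu_k, \tag{3.9}$$

where $\alpha_k,\beta_k,\lambda_k,\mu_k$ are $\mathscr F_k$-measurable. A solution set $X^*\subset X$ is given. The assumptions are as follows, and those that concern sample paths are to hold wp 1.

(A1) $\max_{x\in X}\min_{z\in Z}\|\nabla F_k(x)-z\|\to0$.

(A2) $\|d^k\|\le C$ and $E_k\|\xi^k\|^2\le C$ for all $k$, with a constant $C>0$.

(A3) $\sum_k E\{\rho_k^2+\rho_k\|b^k\|\}<\infty$.

(A4) $\sum_k\rho_k=\infty$.

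(A5) $\lambda_k\tau_k+\mu_k=o(\rho_k)$.

(A6) $\sum_k E\tau_k^2<\infty$.

(A7) $\sum_k\tau_k=\infty$.

(A8) $\beta_k=o(\tau_k)$ and $\alpha_k\to0$.

(A9) Every $x'\in X\setminus X^*$ admits $j\ge0$ and $\delta,\gamma>0$ such that $\langle\nabla F_k(x),d\rangle\le-\gamma$ whenever $k\ge j$, $x\in U_\delta(x')\cap X$, $z\in U_\delta(\nabla F_k(x))\cap Z$ and $d\in D_k(x,z)$.

If $F_k$ or $D_k$ is random, then $j,\delta,\gamma$ may depend on the path. By (A3) and (A6), wp 1 the series $\sum_k(\rho_k^2+\rho_k\|b^k\|)$ converges, $\rho_k\to0$ and $\tau_k\to0$. From now on we put

$$\eta^k=\nabla F_k(x^k),\qquad w_k=F_k(x^k).$$

## 4. Convergence of the averaging procedure

We first show that the averages follow the gradients.

LEMMA 1. *Under* (A1)–(A5), $z^k-\eta^k\to0$ wp 1.

Proof. Put $y^k=\Pi_Z(\eta^k)$. By (A1), Proposition 1(a), (3.8), (3.9), (A2) and (A5), we have wp 1

$$y^k-\eta^k\to0,\qquad \|y^{k+1}-y^k\|\le\|\eta^{k+1}-\eta^k\|\le\mu_k+C\lambda_k\tau_k=o(\rho_k). \tag{4.1}$$

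Fix $\varepsilon>0$ and let $\psi(v)=(\varepsilon^2+\|v\|^2)^{1/2}$. Being the norm of the vector $(\varepsilon,v)$, this function is convex and 1-Lipschitz, and $\psi(v)\le\varepsilon+\|v\|$. Define

$$u_k=\psi(z^k-y^k),\qquad q_k=\psi(z^{k+1}-y^k),\qquad s_k=q_k-E_kq_k .$$

The variable $q_k$ is $\mathscr F_{k+1}$-measurable. It differs by at most $\rho_k\|\xi^k\|$ from the $\mathscr F_k$-measurable variable $\psi\big(\Pi_Z((1-\rho_k)z^k)-y^k\big)$. Hence $Es_k^2\le CE\rho_k^2$ by Proposition 1(b), and $\sum_k s_k$ converges wp 1 by (A3) and Proposition 1(c).

To bound $E_kq_k$, let $v^k=(1-\rho_k)(z^k-y^k)+\rho_k(\xi^k-y^k)$. Since $y^k\in Z$, (3.3) gives $\|z^{k+1}-y^k\|\le\|v^k\|$. Proposition 1(b), applied to $v^k$ with $\zeta'=\rho_k\xi^k$, yields

$$(E_kq_k)^2\le E_kq_k^2\le\varepsilon^2+E_k\|v^k\|^2\le\psi(E_kv^k)^2+C\rho_k^2 .$$

As $\psi\ge\varepsilon$, it follows that $E_kq_k\le\psi(E_kv^k)+C\rho_k^2/\varepsilon$. When $\rho_k\le1$, convexity and (3.5) therefore give

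$$E_kq_k\le(1-\rho_k)u_k+\rho_k\big(\varepsilon+\|\eta^k-y^k\|+\|b^k\|\big)+C\rho_k^2/\varepsilon. \tag{4.2}$$

Now fix a path outside a null set. We have $u_{k+1}\le E_kq_k+s_k+\|y^{k+1}-y^k\|$. By (4.1) and (4.2), for large $k$

$$u_{k+1}\le(1-\rho_k)u_k+\rho_k\big(\varepsilon+o(1)\big)+r_k,\qquad r_k=s_k+\rho_k\|b^k\|+C\rho_k^2/\varepsilon .$$

The series $\sum_k r_k$ converges, so its tails $t_k=\sum_{i\ge k}r_i$ tend to zero. Thus $h_k=u_k+t_k-2\varepsilon$ satisfies, for large $k$,

$$h_{k+1}\le(1-\rho_k)h_k+\rho_k\big(t_k-\varepsilon+o(1)\big)\le(1-\rho_k)h_k .$$

The factors $1-\rho_k$ are eventually nonnegative, and their product tends to zero by (A4). Hence $\limsup h_k\le0$, and so $\limsup\|z^k-y^k\|\le\limsup u_k\le2\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ and using (4.1), we obtain the assertion. ■

## 5. Convergence of the main iteration

No further probability is needed. We fix a path on which the assumptions, their consequences noted in § 3 and the conclusion of Lemma 1 hold. Such paths have probability one.

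LEMMA 2. *Under* (A1)–(A9), *for every $x'\in X\setminus X^*$ there are $\delta,\kappa>0$ such that, for all sufficiently large $k$,*

$$x^k\in U_\delta(x')\quad\Longrightarrow\quad w_{k+1}\le w_k-\kappa\tau_k. \tag{5.1}$$

Proof. Since $X$ is compact and $\tau_kd^k\to0$, the segment $[x^k,x^{k+1}]$ lies in $\mathscr X$ for large $k$. Then (3.7), (3.8) and Proposition 1(d) give

$$w_{k+1}-w_k\le\beta_k+\tau_k\langle\eta^k,d^k\rangle+\tfrac12C^2\lambda_k\tau_k^2=\tau_k\big(\langle\eta^k,d^k\rangle+o(1)\big),$$

because $\beta_k=o(\tau_k)$ and $\lambda_k\tau_k=o(\rho_k)\to0$. Take $\delta$ and $\gamma$ from (A9). For large $k$ we have $z^k\in U_\delta(\eta^k)$ by Lemma 1, so $x^k\in U_\delta(x')$ implies $\langle\eta^k,d^k\rangle\le-\gamma$. Thus (5.1) holds with $\kappa=\gamma/2$. ■

THEOREM 1. *Let* (A1)–(A9) *hold for the algorithm of § 3, and let $F(X^*)$ contain no interval of positive length. Then,* wp 1, *the sequence $\{F(x^k)\}$ converges and every accumulation point of $\{x^k\}$ lies in $X^*$.*

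Proof. By (3.6) and (A8), $w_k-F(x^k)\to0$. In particular, $\{w_k\}$ is bounded.

Suppose that $\liminf w_k<\limsup w_k$, and choose $c\notin F(X^*)$ strictly between these numbers. Then

$$w_k\le c<w_{k+1} \tag{5.2}$$

for infinitely many $k$. Along a subsequence of these indices, $x^k$ converges to some $x'\in X$, and so does $x^{k+1}=x^k+\tau_kd^k$. Both $w_k$ and $w_{k+1}$ then tend to $F(x')$. Hence $F(x')=c$, and therefore $x'\notin X^*$. Lemma 2 now gives $w_{k+1}\le w_k$ for all large indices of the subsequence, contrary to (5.2). Thus $\{w_k\}$ and $\{F(x^k)\}$ converge.

Suppose next that $x'\notin X^*$ is an accumulation point of $\{x^k\}$. Take $\delta,\kappa$ from Lemma 2 and put $T=\delta/(2C)$. There are arbitrarily large $k$ with $x^k\in U_{\delta/2}(x')$. For such a $k$, let $m\ge k$ be the first index with $\tau_k+\dots+\tau_m>T$, which exists by (A7). For $k\le i\le m$ we have $\|x^i-x^k\|\le CT=\delta/2$, so $x^i\in U_\delta(x')$. Summing (5.1) over these $i$, we get

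$$w_{m+1}\le w_k-\kappa T .$$

Since $k$ can be arbitrarily large, this contradicts the convergence of $\{w_k\}$. ■

A countable set contains no interval of positive length, so Theorem 1 includes [9, Theorem 2]. The proof uses only the continuity of $F$ and the compactness of $X$, and it uses (A6) only through $\tau_k\to0$.

## References

[1] Andrieu C., Moulines É. and Priouret P. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control and Optimization*, **44** (2005), 283–312.

[2] Benaïm M., Hofbauer J. and Sorin S. Stochastic approximations and differential inclusions. *SIAM J. Control and Optimization*, **44** (2005), 328–348.

[3] Davis D., Drusvyatskiy D., Kakade S. and Lee J. D. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, **20** (2020), 119–154; arXiv:1804.07795.

[4] Delyon B., Lavielle M. and Moulines É. Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, **27** (1999), 94–128.

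[5] Derman C. and Sacks J. On Dvoretzky's stochastic approximation theorem. *Annals of Mathematical Statistics*, **30** (1959), 601–606.

[6] Ermoliev Yu. M. Stochastic Programming Methods. Nauka, Moskva, 1976, Ch. 2, Theorem 4.1. [In Russian; cited after [9].]

[7] Liu X., Xie Z. and Zhang S. Extensions of Robbins–Siegmund theorem with applications in reinforcement learning. *Journal of Machine Learning Research*, **27** (2026); arXiv:2509.26442.

[8] Nurminski E. A. Convergence conditions for nonlinear programming methods. *Kibernetika* (Kiev), **8** (1972), 79–81. [In Russian; cited after [9].]

[9] Ruszczyński A. Stochastic feasible direction methods for nonsmooth stochastic optimization problems. *Control and Cybernetics*, **9** (1980), No. 4.

[10] Ruszczyński A. Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. *Optimization Letters*, **14** (2020), 1615–1625; arXiv:1912.07580.

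[11] Williams D. Probability with Martingales. Cambridge University Press, Cambridge, 1991.
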